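# Affinity-Aware Graph Networks Are Complete on Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity-aware graph networks supply a message passing network with effective resistances, hitting times or resistive embeddings. These features are known to improve on the 1-Weisfeiler-Lehman test. In this paper, we ask on which graphs they leave nothing undistinguished. We prove that effective resistances along edges separate any two non-isomorphic connected outerplanar graphs and determine their node orbits. This class contains most pharmaceutical molecules. For unweighted graphs, one number per node is enough: the squared length of its resistive embedding, rounded to $O(\log n)$ bits. No root, subgraph enumeration or graph transformation is needed. We also show that hitting times and effective resistances are equally expressive on all connected graphs when depth is unrestricted. Scalar features fail at treewidth two, whereas a rotation-equivariant network on resistive embeddings identifies every connected graph of treewidth two.

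## 1 Introduction

Message passing neural networks (MPNNs) are a standard model for learning on graphs, and molecular property prediction is among their main applications. Their ability to tell graphs apart equals that of color refinement, also called the 1-Weisfeiler-Lehman (1-WL) test [2, 3]. This test already fails on small molecules, such as the carbon skeletons of decalin and bicyclopentyl.

Velingker, Sinop, Ktena, Veličković and Gollapudi [1] proposed adding *affinity measures* from random walks as features. They showed on an eight-node graph that these features go beyond 1-WL. Their headline result on molecules came from appending a single effective resistance to each edge. Is there a rich class of graphs on which 1-WL fails but these features are *complete*, meaning that they separate all non-isomorphic pairs? There is reason for doubt. Resistances along edges are unchanged by Whitney flips, they are constant on edge-transitive graphs, and they may coincide by accident.

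**Contributions**: We prove that each of the three affinity measures makes MPNNs complete on connected outerplanar graphs with node labels (Theorem 3.4). With exact edge features, arbitrary edge weights are allowed, so bond types can be encoded as weights. For unweighted graphs, one rotation-invariant number per node suffices, even with adversarial errors of inverse polynomial size. Completeness of the widely used return-probability encoding follows, for walks of length less than $2n$. The proof shows that affinity measures certify each step of a series-parallel reduction.

We also compare the three measures. Hitting times can save layers, but they never separate nodes that effective resistances cannot (Theorem 3.6). Effective resistances identify, among all graphs, every graph of treewidth two whose blocks have maximum degree three (Theorem 5.5). The full class of treewidth two is out of reach for the scalar features. It is identified by a rotation-equivariant network on resistive embeddings, a design that [1] left to future work (Theorem 5.6).

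## 2 Related Work

The closest work is by Bause et al. [4], who made outerplanar graphs a target for graph learning because most pharmaceutical molecules are outerplanar. They obtain completeness by a purpose-built transformation that encodes the Hamiltonian cycle of each block. Coste, Csikós and Viennot [5] recently proved that color refinement distinguishes connected *rooted* outerplanar graphs. Running it once from each of the $n$ roots therefore distinguishes unrooted ones. We use a single run on the unchanged graph, with a feature defined for all graphs. The rooted theorem does not apply directly, since affinity measures need not single out any node.

Heavier methods reach larger classes. PlanE [6] is complete on planar graphs through an explicit decomposition. The 2-dimensional WL test, which colors all pairs of nodes, identifies graphs of treewidth two [7] and, by a recent result of García et al. [8], all planar graphs. Harmonic functions are used in [8] and in the earlier work of Kiefer, Ponomarenko and Schweitzer [9].

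For resistance features, Zhang et al. [10] showed that dense attention over *all pairs* of nodes detects cut nodes and cut edges. Flora et al. [11] place the sparse test studied here strictly between 1-WL and the pair-coloring test. We know of no earlier completeness result on outerplanar graphs for either version.

Our tools include series-parallel reduction [12] and a node function studied by Bapat [13], which is twice the resistance curvature of Devriendt and Lambiotte [14]. Lemma 3.2 restates an identity from [13]. The behavior of curvature under node elimination is also known [15]. We prove the forms we need.

## 3 Affinity Measures and Color Refinement

### 3.1 Resistances, Hitting Times and Embeddings

Graphs are simple and connected, with $n\ge2$ nodes, $m$ edges, positive weights $w_{uv}$ and node labels. Isomorphisms preserve weights and labels. Let $d_v$ be the weighted degree, $M$ the total edge weight and $\pi_v=d_v/2M$. Write the Laplacian as $L=B^TCB$, where $B$ is the incidence matrix and $C$ is the diagonal matrix of weights.

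The *resistive embedding* is $\mathbf r_v=C^{1/2}BL^\dagger\mathbf 1_v$. With $\mathbf p=\sum_u\pi_u\mathbf r_u$, effective resistances and hitting times satisfy [1]

$$\mathsf{Res}(u,v)=\|\mathbf r_u-\mathbf r_v\|^2,\qquad H_{uv}=2M\langle \mathbf r_v-\mathbf r_u,\mathbf r_v-\mathbf p\rangle. \tag{1}$$

In particular, $H_{uv}+H_{vu}=2M\,\mathsf{Res}(u,v)$.

### 3.2 Curvature

This subsection also applies to multigraphs.

**Definition 3.1.** The *curvature* of a node is $\kappa(v)=2-\sum_u w_{uv}\mathsf{Res}(u,v)$.

**Lemma 3.2.** *For a probability vector $q$, let $\phi_q(v)=\|\mathbf r_v-\sum_uq_u\mathbf r_u\|^2$. Then $L\phi_q=\kappa-2q$.*

Summing over nodes gives Foster's identity $\sum_v\kappa(v)=2$. For uniform $q$ we have $\phi_q(v)=\|\mathbf r_v\|^2$, because the embeddings sum to zero.

Now fix a node $x$ of a loopless multigraph. Let its edges have weights $w_i$ and other ends $y_i$, which need not be distinct. For a set $S$ of these edges, with complement $S^c$, define

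$$W_S=\sum_{i\in S}w_i,\qquad \tau_S=\sum_{i\in S}w_i\mathsf{Res}(x,y_i),\qquad D_S=\sum_{\{i,j\}\subseteq S}w_iw_j\mathsf{Res}(y_i,y_j).$$

**Lemma 3.3.** $D_{S^c}-D_S=d_x(1-\tau_S)-W_{S^c}\,\kappa(x)$.

Both lemmas are proved in Appendix A. The right side of Lemma 3.3 uses only resistances along edges at $x$. The left side uses resistances between neighbors of $x$, which the MPNN is not given. In particular, $D_S=0$ exactly when all edges in $S$ lead to the same node.

### 3.3 Completeness on Outerplanar Graphs

Color refinement first colors each node by its label and node feature. It then repeatedly appends the multiset of triples (weight, edge feature, color of the neighbor) over the node's edges. We run it on the disjoint union of two graphs $G,G'$ until the partition is *stable*. The result is the coarsest stable partition refining the initial one. Two nodes have different stable colors exactly when some MPNN with these features separates them [2, 3].

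We use one standard fact. If a class of a stable partition meets both graphs, then every class meets both, in the same ratio. This follows by counting the edges between two classes and using connectivity.

We consider four features:

- **(a)** $\mathsf{Res}(u,v)$ on each edge;
- **(b)** $(H_{vu},H_{uv})$ on each edge, as seen from $v$;
- **(c)** $\|\mathbf r_v\|^2$ on each node;
- **(d)** $\kappa(v)$ on each node.

**Theorem 3.4.** *Let $G,G'$ be outerplanar graphs on $n$ nodes. Run color refinement in either of the following settings.*

1. *The graphs are unweighted, and any one of (a)–(d) is supplied with arbitrary additive errors of at most $\delta=(2n)^{-8}/40$.*
2. *The graphs are weighted, and (a) or (b) is supplied exactly.*

*If $v\in G$ and $v'\in G'$ receive the same stable color, then some isomorphism $G\to G'$ takes $v$ to $v'$.*

Section 4 gives the proof. The converse is immediate when features are exact or rounded by a fixed rule. The stable colors are then precisely the automorphism orbits.

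The theorem extends to the encoding of Dwivedi et al. [16], which uses the random walk matrix $P$.

**Corollary 3.5.** *For unweighted graphs, the conclusion of Theorem 3.4 also holds with the exact node features $\big((P^t)_{vv}\big)_{1\le t<2n}$.*

*Proof.* The number $(P^t)_{vv}$ is the $t$-th moment of the spectral measure $\nu_v$ of the normalized adjacency matrix at $v$. This is a probability measure with at most $n$ atoms. By the Vandermonde determinant, two such measures with equal moments up to order $2n-1$ coincide. Expanding in eigenvectors gives

$$\pi_v=\nu_v(\{1\}),\qquad \phi_\pi(v)=\frac1{d_v}\sum_{\lambda\ne1}\frac{\nu_v(\{\lambda\})}{1-\lambda}.$$

Hence the stable color determines $\kappa=L\phi_\pi+2\pi$, and the stable partition refines that of (d). ∎

### 3.4 Effective Resistance vs. Hitting Time

It was observed in [1] that hitting times are at least as expressive as resistances. At unrestricted depth, the converse also holds.

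**Theorem 3.6.** *For any two graphs, the exact features (a) and (b) give the same stable partition.*

*Proof.* We show that a partition is stable for one feature if and only if it is stable for the other.

Suppose it is stable for (b). The mean return time to $v$ is $2M/d_v$, so $2M=d_v+\sum_uw_{uv}H_{uv}$. Thus the color determines $M$, and resistances follow from (1).

Suppose it is stable for (a). Then colors determine $\kappa$ and $d$. If the graphs share a color, their class sizes are proportional, and Foster's identity makes them equal. In all cases, therefore, colors determine $M$ and $\pi$.

The Laplacian $L$ of the union preserves the space of functions that are constant on classes. So does $L^\dagger$, which is a polynomial in $L$. Hence colors determine $\psi=L^\dagger(\kappa-2\pi)$. By Lemma 3.2, $\phi_\pi-\psi$ is constant on each graph. Now (1) gives

$$H_{uv}=M\big(\mathsf{Res}(u,v)+\psi(v)-\psi(u)\big),$$

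so the partition is stable for (b). ∎

The required depths can differ greatly. On the path $0,\dots,n-1$ we have $H_{i,i+1}=2i+1$, so one round with (b) finds the orbits. All edge resistances equal $1$, so (a) needs $\Omega(n)$ rounds.

## 4 Certified Series-Parallel Reduction

We shrink both graphs in step, removing whole color classes at a time. The difficulty is that color refinement cannot normally tell whether two edges at a node lead to the same neighbor. Lemma 3.3 supplies this information.

### 4.1 Colored Pairs

A *network* is a connected weighted multigraph, with loops allowed, whose edges are of two *kinds*: *plain* and *marked*. The plain edges must form a simple graph. Edges created by reductions will be marked.

Each edge, including a loop, has two opposite orientations, called *darts*. Darts are *parallel* if they have the same tail and the same head. The *degree* of a node $v$ is the number of darts leaving it, and $d_v$ is their total weight. A node is *pendant* if it has exactly one neighbor. For a dart $a$, we write $\mathsf{Res}(a)$ for the effective resistance between its ends.

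**Definition 4.1.** A *colored pair* consists of networks $X,X'$ and a coloring of their nodes and darts such that:

- **(C1)** each node color occurs equally often in $X$ and $X'$;
- **(C2)** the color of a node determines the multiset of colors of the darts leaving it;
- **(C3)** the color of a dart determines its kind, its weight, and the colors of its tail and its reverse.

The pair is *matched* if, for any two nodes or any two marked darts of equal color, one in each network, some color-preserving isomorphism takes one to the other.

We apply four reductions to both networks at once. Surviving nodes and darts keep their colors, and new darts get new colors. The last three reductions require that there be no loops.

- **(R1) Loops.** Suppose there is a loop, and the color of a dart determines whether it is a loop. Delete all loops.
- **(R2) Pendant nodes.** Suppose each network has at least three nodes, some node is pendant, and color determines whether a node is pendant. Delete all pendant nodes.
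- **(R3) Series.** Suppose no node is pendant, and some but not all nodes have degree two. A *thread* is a maximal path, possibly closed, that has inner nodes, all of degree two. Replace each thread by one marked edge of the same series resistance. Color each new dart by the sequence of dart colors it replaces.
- **(R4) Parallel.** Let $\Gamma$ be a nonempty set of colors of marked darts, closed under reversal. Suppose that for each $c\in\Gamma$, the parallel class of every dart of color $c$ has the same multiset of colors $\mu(c)$. Suppose also that $|\mu(c)|\ge2$ and that all marked colors in $\mu(c)$ lie in $\Gamma$. Replace each such class by one marked dart of the total weight, colored $\mu(c)$.

A loopless pair is *terminal* if each network has at most two nodes, or if both are cycles.

**Lemma 4.2.** *Terminal pairs are matched. Each reduction produces a colored pair with fewer edges. If that pair is matched, so is the original.*

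The proof is in Appendix A.

### 4.2 Tracking Curvature and Resistance

Fix $N\ge2$ and $0\le\eta\le N^{-7}/10$.

**Definition 4.3.** A colored pair is *calibrated* if there are functions $\widehat\kappa$ and $\widehat R$, depending only on color, such that in each network:

- **(E1)** $\sum_e1/w_e\le N$, and $d_v\le N$ for every node;
- **(E2)** $\sum_v|\widehat\kappa(v)-\kappa(v)|\le\eta$;
- **(E3)** $|\widehat R(a)-\mathsf{Res}(a)|\le N\eta$ for every marked dart $a$.

**Lemma 4.4.** *Each reduction preserves effective resistances between surviving nodes, and preserves calibration with the same $N$ and $\eta$.*

The proof is in Appendix A. Errors do not grow because (R3) only moves curvature from the inside of a thread to its ends.

By (E1), all weights are at least $1/N$, and distinct nodes satisfy $\mathsf{Res}(y,z)\ge1/d_y\ge1/N$. Consequently,

$$D_S=0\quad\text{or}\quad D_S\ge N^{-3}. \tag{2}$$

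**Lemma 4.5.** *In a calibrated pair, the color of a dart determines whether it is a loop. If there are no loops, the following also hold.*

1. *Let $S,S'$ be sets of darts leaving nodes $x,x'$ of equal color, with $W_S=W_{S'}$ and $|\tau_S-\tau_{S'}|\le2N^2\eta$. Then $D_{S^c}-D_S$ and $D_{(S')^c}-D_{S'}$ differ by at most $\theta=4N^3\eta\le0.4N^{-4}$.*
2. *Color determines whether a node is pendant.*

*Proof.* Loops are marked. A dart with the color of a loop has resistance at most $2N\eta<1/N$, so it is a loop.

For part 1, we have $d_x=d_{x'}\le N$ and $|\kappa(x)-\kappa(x')|\le2\eta$. Lemma 3.3 bounds the difference by $2N^3\eta+2N\eta\le\theta$. Part 2 follows from (2), taking $S=S'=\emptyset$. ∎

By (E3), the hypothesis of part 1 holds whenever $S$ and $S'$ consist of marked darts with the same multiset of colors.

### 4.3 Finding Parallel Edges

Call a network *outerplanar* if it has a plane drawing with every node and every marked edge on the boundary of the outer face. The reductions preserve this property. In (R3), a thread lies on the outer face because its inner nodes do. In (R4), we keep the drawing of one marked edge from each class.

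Consider a block with at least three nodes in a loopless outerplanar network. Its outer boundary is a cycle containing all its nodes and all its marked edges. Hence each parallel class in the block has at most one edge of each kind.

A *chord* joins two nodes that are not consecutive on this cycle. An *ear* is a subpath of the cycle whose ends are joined by a chord and whose inner nodes meet no chord. Since chords do not cross, each side of a chord contains an ear. So if there is a chord, any given node is avoided by the interior of some ear. A *leaf block* is a block with at most one cut node.

**Lemma 4.6.** *No loopless outerplanar network with at least one edge has all of the following properties:*

1. *Every node meets equally many marked and plain edges.*
2. *Every edge has an end of degree four.*
3. *Every node meets an edge that is not parallel to any edge of the other kind.*

*Proof.* Take a leaf block $K$. If it has two nodes, then a non-cut node of $K$ violates property 1 or 3. So $K$ has at least three nodes.

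A non-cut node of $K$ that meets no chord has degree at most four. By properties 1 and 3, its degree is two. By property 2, no two such nodes are adjacent. It follows that $K$ has a chord, and that an ear with no inner cut node has exactly one inner node $y$.

The plain edge $yz$ at $y$ lies on the outer cycle, and $z$ has degree four by property 2. As an end of the ear, $z$ has at least three edges in $K$. All degrees are even, so the network decomposes into cycles and $z$ has even degree in $K$. Thus all four edges at $z$ lie in $K$. Its two marked edges and the edge $yz$ then all lie on the outer cycle, which is impossible. ∎

Call a calibrated pair of outerplanar networks *admissible* if it has one of two types:

- *Unit type:* plain edges have weight $1$, and the color of a plain dart is the ordered pair of colors of its ends.
- *Exact type:* $\eta=0$, and the color of a plain dart consists of that ordered pair, its weight and its effective resistance.

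The reductions preserve admissibility.

**Lemma 4.7.** *Suppose an admissible pair has no loops, no pendant nodes, and minimum degree at least three. Then (R4) applies.*

*Proof.* A leaf block of $X$ has at least three nodes, so it contains a non-cut node $x$ that meets no chord. This node has two neighbors and degree three or four. Hence a marked dart $g$ at $x$ is parallel to a plain dart $e$. We claim:

> Every dart with the color of $g$, in either network, is parallel to exactly one other dart, which is plain and has weight $w_e$.

In both types, that other dart must then have the color of $e$. So (R4) applies, with $\Gamma$ consisting of the colors of $g$ and its reverse.

Let $x'$ be any node with the color $\xi$ of $x$. Primes denote images under an arbitrary color-preserving bijection from the darts at $x$ to those at $x'$. Write $y_a$ for the head of a dart $a$.

**Case 1: $x$ has three darts $g,e,f$, and either $f$ is marked or the type is exact.** Apply Lemma 4.5 to $S=\{f\}$ and $S'=\{f'\}$. Since $D_{\{g,e\}}=0$, we get $D_{\{g',e'\}}\le\theta$. By (2), $g'$ and $e'$ are parallel. The dart $f'$ is not parallel to them, since $x'$ is not pendant.

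**Case 2: $x$ has three darts $g,e,f$, with $f$ plain, and the type is unit.** Define

$$\sigma=\mathsf{Res}(y_g,y_e)+\mathsf{Res}(y_g,y_f)-\mathsf{Res}(y_e,y_f)=\frac{D_{\{g,e,f\}}-D_{\{e,f\}}}{w_g}-D_{\{e,f\}},$$

and define $\sigma'$ likewise at $x'$. We have $\sigma=0$ because $y_g=y_e$. Lemma 4.5, with $S=\emptyset$ and with $S=\{g\}$, gives

$$\sigma'\le(2N+1)\theta<2N^{-3}.$$

Suppose $y_{g'}$ differs from both $y_{e'}$ and $y_{f'}$. Send a unit current from $y_{e'}$ to $y_{g'}$, and let $U\ge0$ be the potential with $U(y_{g'})=0$. Then $U(y_{e'})\ge1/N$ and $U(y_{f'})=\sigma'/2$. Harmonicity at $y_{f'}$ and at $x'$ gives

$$U(y_{f'})\ge U(x')/N\ge U(y_{e'})/N^2\ge N^{-3},$$

a contradiction. So $g'$ is parallel to $e'$ or to $f'$. It is not parallel to both, since plain edges are never parallel.

**Case 3: $x$ has four darts.** They form two parallel pairs $\{g_1,e_1\}=\{g,e\}$ and $\{g_2,e_2\}$, with $g_i$ marked and $e_i$ plain. Call a node of color $\xi$ *good* if its darts form two parallel pairs, each with one dart of each kind. Call it *bad* otherwise. The two pairs at a good node have different heads, since the node is not pendant. We first describe the bad nodes in two subcases, and then show that there are none.

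*Equal weights: $w_{e_1}=w_{e_2}$.* Suppose $g_i'$ is parallel to a plain dart. Let $S'$ be this pair and let $S=\{g_i,e_i\}$. Then $W_S=W_{S'}$, $\tau_S=W_S\mathsf{Res}(g_i)$ and $\tau_{S'}=W_S\mathsf{Res}(g_i')$. By Lemma 4.5 and (2), the other two darts at $x'$ are also parallel, so $x'$ is good. Thus no dart at a bad node is parallel to one of the other kind. In particular, no good node is adjacent to a bad node.

*Unequal weights: $w_{e_1}\ne w_{e_2}$.* The type is now exact. Call the pairs $\{g_i',e_i'\}$ *straight* and the pairs $\{g_i',e_j'\}$ with $i\ne j$ *crossed*. By Lemma 4.5, if one straight pair is parallel, so is the other.

If $\mathsf{Res}(g_1)\ne\mathsf{Res}(g_2)$, no crossed pair is parallel. Otherwise all four darts have the same effective resistance $R$, and Lemma 3.3 becomes

$$D_{S^c}-D_S=(W_S-W_{S^c})(1-d_xR).$$

Taking $S=\emptyset$ shows that $d_xR>1$. Taking a straight pair at $x$ shows that each straight pair has weight $d_x/2$. One crossed pair is therefore heavier than $d_x/2$ and the other is lighter. The heavier one has $D_S>0$, so it is never parallel.

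In either event, $g_1$ and $g_2$ have different colors, and there are fixed indices $i\ne j$ such that $g_i'$ and $e_j'$ are never parallel. Hence a node is good exactly when its straight pairs are parallel. At a bad node, neither $g_i'$ nor $e_j'$ is parallel to a dart of the other kind.

Again no good node is adjacent to a bad one. The two edges between them would be straight at one end and crossed at the other. This forces equal resistances, and then straight and crossed pairs have different weights.

*There are no bad nodes.* Suppose one of the networks has a bad node. Let $Y$ be a component of the subnetwork formed by the edges at bad nodes. It contains no good node, and it has property 2 of Lemma 4.6. Properties 1 and 3 hold at its bad nodes.

Let $y$ be a node of $Y$ with color $\alpha\ne\xi$. Each node of color $\xi$ has equally many marked and plain darts to color $\alpha$, since $x$ does. By double counting and (C2), $y$ has equally many marked and plain edges to color $\xi$. Its edges to good nodes come in pairs, one of each kind. So property 1 holds at $y$.

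With equal weights, property 3 at $y$ is immediate. With unequal weights, the same count applies to each straight pair separately: $y$ receives equally many darts colored like $g_k$ and like $e_k$ from bad nodes, for $k=1,2$. It therefore receives a dart colored like $g_i$ or $e_j$ from a bad node, which gives property 3.

This contradicts Lemma 4.6. So every node of color $\xi$ is good, and the claim follows. ∎

### 4.4 Proof of Theorem 3.4

We first show that every admissible pair is matched, by induction on the number of edges. Terminal pairs are matched. For any other pair:

1. If there is a loop, (R1) applies by Lemma 4.5.
2. Otherwise, if there is a pendant node, (R2) applies by Lemma 4.5.
3. Otherwise, if there is a node of degree two, (R3) applies.
4. Otherwise, (R4) applies by Lemma 4.7.

The reduced pair is admissible, and Lemma 4.2 completes the induction.

Now give $G,G'$ their stable node colors and make all edges plain. The graphs share a color and have the same number of nodes, so (C1) holds. In particular, they have the same $M$. Color the darts according to the unit type in setting 1 and the exact type in setting 2. Stability gives (C2), and (C3) is immediate.

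In setting 2, take $\eta=0$ and $N$ large enough for (E1). Colors determine $\kappa$ exactly.

In setting 1, take $N=2n$ and $\eta=N^{-7}/10=4N\delta$. Then (E1) holds because $m\le2n-3$. Compute $\widehat\kappa$ from the supplied values: by Definition 3.1 for (a), through commute times for (b), by $\kappa=L(\|\mathbf r_v\|^2)_v+2/n$ for (c), and directly for (d). In each case $\widehat\kappa$ depends only on the stable color. Its error at $v$ is at most $2d_v\delta$, so the total error is at most $4m\delta\le\eta$.

Condition (E3) is vacuous in both settings. The pair is therefore admissible, and so it is matched. ∎

## 5 Limits and Extensions

### 5.1 Examples

**Example 5.1 (Inverse polynomial accuracy is necessary).** Let $n=2k\ge6$. Compare two $k$-cycles joined by an edge with a $2k$-cycle that has a chord between opposite nodes. Both are outerplanar, and 1-WL does not distinguish them. Deleting any edge leaves resistance at least $k/2$ between its ends. So every edge has effective resistance in $[1-4/n,1]$, and errors of $4/n$ can make feature (a) constant.

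**Example 5.2 (Both graphs must be outerplanar).** Start with a 4-cycle. Form $G$ by adding a path of length two across each edge. Form $G'$ by adding two such paths across each diagonal. Then $G$ is outerplanar, while $G'$ contains a subdivision of $K_4$. In both graphs, cycle edges have effective resistance $1/2$ and all other edges have $5/8$. The partition by degree is stable, so (a), (b) and (d) fail.

**Example 5.3 (Edge labels should enter as weights).** In the graph $G$ above, label the cycle edges alternately $1,2$ and the added nodes alternately red and blue. The red nodes can lie over the edges labeled $1$ or over those labeled $2$. With unit weights, features (a)–(d) do not separate these two graphs. If the labels are used as weights, (a) separates them by Theorem 3.4.

**Example 5.4 (Scalar features fail at treewidth two).** Replace each edge of a 4-cycle by two paths of length two. Label the four pairs of middle nodes RR, BB, RR, BB in one copy, and RB, RB, RB, RB in another. The copies are not isomorphic, but each node of degree four has two red and two blue neighbors. The unlabeled graph is edge-transitive. So no isomorphism-invariant node or edge feature of the unlabeled graph lets color refinement separate them.

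### 5.2 Identification Among All Graphs

The last three examples each have a node of degree four within one block. Excluding such nodes removes all three obstacles. In the rest of this section, graphs may also carry edge labels.

**Theorem 5.5.** *Let $G$ have treewidth at most two, and let each of its blocks have maximum degree at most three. Let $G'$ be any graph on the same number of nodes. If $v\in G$ and $v'\in G'$ receive the same stable color under the exact feature (a), then some isomorphism takes $v$ to $v'$.*

*Proof.* Mark all edges, and color each dart by its end colors, label, weight and effective resistance. The pair is calibrated with $\eta=0$ and $N$ large. The reductions preserve both conditions on the first network $X$, with degrees counted in darts. We follow the induction of Section 4.4, where only step 4 needs a new argument.

In that step, a leaf block of $X$ has at least three nodes. Since its treewidth is at most two, at least two of its nodes have only two neighbors in it. One of them, $x$, is not a cut node. So $x$ has exactly three darts $g,e,f$, with $g$ parallel to $e$.

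The argument of Case 1 of Lemma 4.7 uses no outerplanarity. It shows that every dart colored like $g$ or $e$ lies in a parallel class with exactly the colors of $g$ and $e$. Hence (R4) applies to these colors and their reverses. ∎

### 5.3 Rotation-Equivariant Networks

A *vector MPNN* is a multi-channel, rotation-equivariant network in the style of [17]. Node $v$ holds a state $h_v$ and a matrix $Z_v$ with columns in $\mathbb R^m$. Initially $h_v$ is its label and $Z_v=\mathbf r_v$. Let $x_{vu}$ be the weight and label of an edge, and let $Z_{vu}=[Z_v,Z_u]$. A layer computes

$$\mathbf m_{vu}=\Psi(h_v,h_u,x_{vu},Z_{vu}^TZ_{vu}),$$

$$h_v\leftarrow\Phi\Big(h_v,\sum_{u\sim v}\mathbf m_{vu}\Big),\qquad Z_v\leftarrow\Big[Z_v,\ \sum_{u\sim v}Z_{vu}\Theta(\mathbf m_{vu})\Big].$$

The functions $\Psi,\Phi,\Theta$ are arbitrary, and $\Theta$ is matrix-valued. The states $h_v$ are invariant under rotations of the embedding. Messages travel only along edges, although each vector channel takes $nm$ numbers to store.

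**Theorem 5.6.** *Let $G$ have treewidth at most two, and let $G'$ be any graph on the same number of nodes. There is a vector MPNN that gives $v\in G$ and $v'\in G'$ the same state only if some isomorphism takes $v$ to $v'$.*

*Proof.* Color a node by $(h_v,Z_v^TZ_v)$ and a dart by the input of $\Psi$. Choose $\Psi$ and $\Phi$ so that, on these two graphs, each message records its dart color, and each new state records the old color and the multiset of dart colors. Then layers can only refine the partitions of nodes and darts. Add layers until no sequence of further layers refines either partition, and then add one more, so that states determine colors.

Suppose the graphs share a color. With all edges marked, they form a colored pair. Let $A_c(u,v)$ count the darts of color $c$ from $u$ to $v$. We claim the following property, a version of walk refinement [18] restricted to edges.

> **(W)** For each $Q$ in the algebra generated by $I$ and the matrices $A_c$, the color of $v$ determines $Q_{vv}$, and the color of a dart from $v$ to $u$ determines $Q_{vu}$.

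Further layers can compute $\mathbf z_v=\sum_yQ_{vy}\mathbf r_y$ and $\mathbf s_u=\sum_yw_{uy}(\mathbf r_u-\mathbf r_y)$. By equation (3) in Appendix A,

$$\langle\mathbf z_v,\mathbf s_u\rangle=Q_{vu}-(Q\mathbf 1)_v/n.$$

The color of $v$ determines $(Q\mathbf 1)_v$. These layers cause no refinement, so (W) holds.

We show by induction on the number of edges that a colored pair with all edges marked is matched if it satisfies (W) and $X$ has treewidth at most two. Assume the pair is not terminal. If there are loops, (W) with $Q=I$ permits (R1). Otherwise, if there are parallel edges, (W) with $Q=A_c$ for each $c$ permits (R4) on all of them. Otherwise both networks are simple, and $X$ has a node of degree at most two. Then (R2) or (R3) applies.

Each reduction replaces $X$ by a minor, so it remains to check (W). Each new matrix $A_c$ is an old one, a multiple of an old one, or a product of old ones, and is supported on the surviving nodes. So the new algebra consists of restrictions of matrices in the old one. Only darts created by (R3) join new pairs of nodes.

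Let $x_0,\dots,x_k$ be a thread and let $A=\sum_cA_c$. For $0<i<k$,

$$Q_{x_0x_{i+1}}=(QA)_{x_0x_i}-Q_{x_0x_{i-1}}.$$

By induction on $i$, simultaneously for all $Q$, the color of the first dart determines $Q_{x_0x_k}$. Thus (W) persists, and Lemma 4.2 finishes the proof. ∎

## 6 Conclusions

A single scalar affinity measure makes message passing complete on connected outerplanar graphs. At unrestricted depth, hitting times and effective resistances are equivalent. Equivariant use of the resistive embedding is strictly stronger, as Example 5.4 and Theorem 5.6 show.

These results concern expressive power and do not show that training finds the separating network. The scalar results allow up to $2n$ layers, and Example 5.1 shows that estimates with constant relative error are not enough in the worst case. We leave open the optimal tolerance for feature (a), whose order lies between $n^{-8}$ and $n^{-1}$, and whether vector MPNNs are complete on planar graphs.

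## A Omitted Proofs

**Proof of Lemma 3.2.** Let $\mathbf s_x=\sum_yw_{xy}(\mathbf r_x-\mathbf r_y)$. Since $\langle\mathbf r_u,\mathbf r_v\rangle=L^\dagger_{uv}$,

$$\langle\mathbf s_x,\mathbf r_v\rangle=(LL^\dagger)_{xv}=\mathbf 1[x=v]-1/n. \tag{3}$$

Put $\bar{\mathbf r}=\sum_uq_u\mathbf r_u$. Expanding the squares gives

$$\phi_q(x)-\phi_q(y)=2\langle\mathbf r_x-\mathbf r_y,\mathbf r_x-\bar{\mathbf r}\rangle-\mathsf{Res}(x,y).$$

Multiply by $w_{xy}$ and sum over $y$. By (3), the result is $2(1-q_x)-(2-\kappa(x))=\kappa(x)-2q_x$. ∎

**Proof of Lemma 3.3.** Evaluate Lemma 3.2 at $x$ with $q=\mathbf 1_{y_i}$. Since $y_i\ne x$,

$$\sum_jw_j\mathsf{Res}(y_i,y_j)=d_x\mathsf{Res}(x,y_i)-\kappa(x).$$

Multiply by $w_i$, and subtract the sum over $i\in S$ from the sum over $i\in S^c$. Terms with one index in each set cancel, leaving

$$2(D_{S^c}-D_S)=d_x(\tau_{S^c}-\tau_S)-(W_{S^c}-W_S)\kappa(x).$$

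Now substitute $\tau_{S^c}=2-\kappa(x)-\tau_S$ and $W_S=d_x-W_{S^c}$. ∎

**Proof of Lemma 4.2.** A terminal pair with one node per network is trivially matched. With two nodes, any color-preserving bijection between the darts at two equally colored nodes extends to an isomorphism.

At a node of degree two, the color of an entering dart determines the color of the next dart: remove the color of its reverse from the multiset in (C2). So walking around two cycles from equally colored darts gives equal color sequences. The cycles have equal length by (C1), so this defines an isomorphism.

Every reduction keeps the networks connected and removes only whole classes of nodes. Hence (C1) persists, and (C3) holds by construction. Whether a node or a marked dart survives is determined by its color. For each reduction, we check (C2), extend isomorphisms of the reduced pair, and handle prescribed nodes or darts that were removed.

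*(R1).* Whole classes of darts are removed, so (C2) persists. Equally colored nodes carry the same multiset of colored loops, which can be matched in any color-preserving way. For prescribed loop darts, first match their tails.

*(R2).* Again whole classes of darts are removed. The number of pendant neighbors of color $\alpha$ at a node is its number of darts to color $\alpha$, divided by the degree of that color. This is determined by the node's color. So these neighbors, and then their darts, can be matched in any color-preserving way. For prescribed removed objects, first match the nodes to which they were attached. These have equal colors.

*(R3).* The color of a dart on a thread determines the colors before and after it. It therefore determines the whole sequence and its position in that sequence. In particular, each new color corresponds to the color of its first dart, so (C2) persists. An isomorphism of the reduced pair extends along the threads. Prescribed darts on threads occupy the same position in equally colored new darts, which we match. For prescribed inner nodes, choose equally colored darts leaving them.

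*(R4).* Let $c\in\Gamma$. The number of classes of type $\mu(c)$ at a node is its number of darts of color $c$, divided by the multiplicity of $c$ in $\mu(c)$. So a node's color determines the darts it loses and gains, and (C2) persists. Two classes of the same type can be matched in any color-preserving way. Prescribed darts of color $c$ lie in classes of type $\mu(c)$, whose new darts we match. ∎

**Proof of Lemma 4.4.** Effective resistances are preserved by the series and parallel laws, and because loops and pendant nodes carry no current between surviving nodes. No reduction increases $\sum_e1/w_e$ or any $d_v$. So (E1) persists, as does (E3) for surviving darts.

Reductions (R1) and (R4) change no curvature. A dart created by (R4) inherits $\widehat R$ from one of its marked colors.

In (R2), the edges to a pendant node contribute exactly $1$ to the sum in Definition 3.1. So $\kappa(y)$ increases by the number of pendant neighbors of $y$. This number is determined by color, and we add it to $\widehat\kappa(y)$.

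For (R3), take a thread $x_0,\dots,x_k$ whose edges have weights $1/\ell_1,\dots,1/\ell_k$, and let $\ell=\sum_i\ell_i\le N$. Let $\rho\in[0,\infty]$ be the effective resistance between its ends after the thread is removed, and put $s=1/(\ell+\rho)$.

By the series and parallel laws, the $i$-th edge has effective resistance $\ell_i(1-s\ell_i)$, and the new edge has $\ell(1-s\ell)$. Hence $\kappa(x_i)=s(\ell_i+\ell_{i+1})$ at each inner node. The total curvature of the inner nodes is

$$T=s\Lambda,\qquad\text{where }\Lambda=2\ell-\ell_1-\ell_k\ge\ell.$$

The reduction adds $T(\ell-\ell_1)/\Lambda$ to $\kappa(x_0)$ and $T(\ell-\ell_k)/\Lambda$ to $\kappa(x_k)$. If the thread is closed, both amounts go to the same node.

Let $\widehat T$ be the sum of $\widehat\kappa$ over the inner nodes, and update $\widehat\kappa$ by the same rule with $\widehat T$ in place of $T$. The update depends only on color. Its two coefficients are nonnegative and sum to one. So the error added at the ends is at most the error removed with the inner nodes, and (E2) persists.

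Finally, give the new darts the value $\widehat R=\ell-\ell^2\widehat T/\Lambda$. Its error is at most $\ell^2\eta/\Lambda\le N\eta$, which proves (E3). ∎
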